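# Simultaneous Conformal Calibration for Strongly Mixing Time-Series: The Exact Dimension Threshold for Gaussian Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal intervals for a sensor network are calibrated on $T$ time points at $p$ nodes at once. Whether all nodes reach their target coverage depends on the maximum of $p$ dependent sums. We determine when this maximum behaves as in the Gaussian case. We assume strong mixing at rate $n^{-a}$ with $a>1$, non-degenerate variances, and a moment of order above $2a/(a-1)$ for the largest coordinate. For $p=T^V$, the critical exponent is $V=2a$. Below it, the central limit theorem over rectangles and the block multiplier bootstrap hold with polynomially small error. Above it, there are stationary binary series for which the error of the Gaussian approximation tends to one. For every fixed $V$, the worst-case size of the standardized maximum is asymptotically $\sqrt{2\Lambda\log T}$, where $\Lambda=\max_{h=0,1,\dots}2^h(V-ha)$. For stationary, strongly mixing residuals with continuous marginals, these results give rules that calibrate all nodes simultaneously. Gaussian approximation at $V=2a$ itself is left open.

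## 1. Introduction

Energy systems and many other applications need prediction intervals at a large number of sensors. Xu and Xie (2021) introduced `EnbPI`, which sets the width of an interval to an empirical quantile of the last $T$ residuals, and analyzed it under strongly mixing errors. For a network, they propose running the method once per node. The resulting guarantee concerns one node at a time. An operator would like all $p$ nodes to reach their target coverage together.

The calibration error at one node is governed by a sum of $T$ indicators, so the worst node is governed by a maximum of $p$ sums. The usual tool for such a maximum is the high-dimensional central limit theorem (CLT). For independent data, it allows $\log p$ to grow like a power of $T$. To our knowledge, the admissible dimension under polynomial strong mixing has not been determined.

**Contribution.** We find the critical exponent, under the mixing, moment and variance conditions in the abstract.

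- If $p\le T^V$ with $V<2a$, then the CLT over rectangles and the block multiplier bootstrap are valid. Stationarity is not required (Theorem 1).
- If $V>2a$, both can fail. The counterexample is stationary and binary, has independent coordinates, and satisfies the stronger $\rho$-mixing condition (Theorem 2).
- For every fixed $V$, we find the exact first-order size of the worst-case maximum (Theorem 2).
- For stationary residuals with continuous marginals, we give two calibration rules. One has asymptotically exact confidence for $V<2a$. The other is valid for any fixed $V$ and has a sharp constant (Corollary 1).

**Literature Review.** Conformal prediction for a dependent series is studied by Xu and Xie (2021), Oliveira et al. (2024), Barber and Pananjady (2026), Jiang et al. (2026) and Zhai et al. (2026). Our target is a simultaneous version of the training-conditional coverage of Vovk (2012).

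The high-dimensional CLT is due to Chernozhukov et al. (2013, 2017). It was extended to $\beta$-mixing by Chernozhukov et al. (2019). For physical dependence, see Zhang and Wu (2017) and the recent preprint arXiv:2612.26982. The closest work is Chang et al. (2024), whose main strong mixing condition is stretched-exponential decay. With polynomial decay, the standard control of the coordinates is a union bound over the Fuk–Nagaev inequality of Rio (2017). Even for bounded data, that bound becomes vacuous at $p\approx T^{(a-1)/2}$.

*Table 1. Admissible dimension for Gaussian approximation of bounded data.*

| Dependence | Decay | Dimension |
|---|---|---|
| $\beta$-mixing (Chernozhukov et al., 2019) | polynomial | $\log p$ up to a power of $T$ |
| Strong mixing (Chang et al., 2024) | stretched exponential | $\log p$ up to a power of $T$ |
| Strong mixing (this paper) | $n^{-a}$, $a>1$ | holds at $T^{2a-\varepsilon}$, can fail at $T^{2a+\varepsilon}$ |

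Our proofs draw on several known ideas. We use the dimension-free covariance inequality of Dehling and Philipp (1982) and split paths at a first passage, as in Hoffmann-Jørgensen (1974). We use realized quadratic variation as in the martingale CLT of McLeish (1974); see Belloni and Oliveira (2018) for high-dimensional martingales. Building mixing sequences from independent components is a standard device (Bradley, 2005).

## 2. Problem Setup

Let $X_1,\dots,X_T$ be centered random vectors in $\mathbb R^p$. For vectors and matrices, $\|\cdot\|$ is the largest absolute entry. The strong mixing coefficient of two $\sigma$-fields is $\sup|P(E\cap E')-P(E)P(E')|$, with one event taken from each. Let $\alpha(n)$ be its supremum over the pairs $\sigma(X_s:s\le t)$, $\sigma(X_s:s\ge t+n)$. Define $\rho(n)$ in the same way using maximal correlation. Put

$$W=T^{-1/2}\sum_{t=1}^TX_t,\qquad \Sigma=\operatorname{Cov}(W),\qquad \sigma_j^2=\Sigma_{jj},\qquad \sigma_{\min}=\min_j\sigma_j .$$

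With $G\sim N(0,\Sigma)$, the error of the Gaussian approximation is

$$\Delta_T=\sup_{\text{rectangles }\mathcal R\subset\mathbb R^p}|P(W\in\mathcal R)-P(G\in\mathcal R)| .$$

To estimate $\Sigma$, fix $b\in(0,1)$ and let $\ell=\lceil T^b\rceil$. Divide time into consecutive blocks $I_i$ with lengths in $[\ell,2\ell]$. With $S_i=\sum_{t\in I_i}X_t$ and sample mean $\bar X$, put

$$\hat\Sigma=T^{-1}\sum_i(S_i-|I_i|\bar X)(S_i-|I_i|\bar X)^\top. \tag{1}$$

This estimator is unchanged if a common mean is added to the data. The block multiplier bootstrap samples from $N(0,\hat\Sigma)$.

In the network problem, node $j$ has a predictor $\hat f_j$ and absolute residuals $\epsilon_{1j},\dots,\epsilon_{Tj}$ with continuous marginal distribution function $F_j$. An interval $\hat f_j(x)\pm\hat q_j$ covers a fresh residual, independent of the window, with conditional probability $c_j=F_j(\hat q_j)$. Given $u,\eta\in(0,1)$, we want

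$$P\big(\min_jc_j>u\big)\approx1-\eta .$$

## 3. Calibration Algorithm

**Algorithm 1** Simultaneous calibration of a network

**Require:** Residuals $\epsilon_{tj}$, target $u$, and either a risk level $\eta$ or a constant $y$.

1. At each node $j$, sort the times by residual, breaking ties by time. Set $Z_{tj}=1$ for the first $\lceil uT\rceil$ times and $Z_{tj}=0$ otherwise.
2. Compute (1) from the vectors $Z_t$, with $b=1/3$.
3. Choose the margins $z_j$ by one of two rules.
   - *Bootstrap rule:* every $z_j$ is the $(1-\eta)$ quantile of the largest coordinate of $N(0,\hat\Sigma)$.
   - *Worst-case rule:* $z_j=(2y\hat\Sigma_{jj}\log T)^{1/2}$.
4. Let $\hat q_j$ be the $\lceil uT+z_j\sqrt T\rceil$-th smallest residual at node $j$. Ranks above $T$ or below $1$ give $+\infty$ or $-\infty$.
5. Return the intervals $\hat f_j(x)\pm\hat q_j$.

To analyze the algorithm, take $X_{tj}=\mathbf 1\{F_j(\epsilon_{tj})\le u\}-u$. Then $c_j>u$ exactly when fewer than $uT+z_j\sqrt T$ of these indicators equal one. That is,

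$$c_j>u\iff W_j<z_j. \tag{2}$$

## 4. Theoretical Analysis

### 4.1. Main Results

All proofs are in Section 6.

**Assumption 1** (Strong mixing). *There are $a>1$ and $A>0$ with $\alpha(n)\le An^{-a}$ for all $n\ge1$.*

**Assumption 2** (Moments). *For some $r>2a/(a-1)$ and all $t$, $EX_t=0$ and $E\|X_t\|^r\le B^r$.*

Put $\gamma=(a+1)r/(a+r)$, so that $2<\gamma<a+1$. The constants $c,C>0$ may change between occurrences. They depend on fixed parameters such as $a,A,r,V,b$, but never on $T$, $p$ or the law of the data. The two lemmas below hold in every polynomial dimension.

**Lemma 1** (Maximal inequality). *Let $Z_1,\dots,Z_\ell\in\mathbb R^N$ satisfy Assumptions 1 and 2 with $B=1$, and let $N\le\ell^V$. Let $D$ be the maximum of $\|\sum_{t\in I}Z_t\|$ over intervals $I$. For each $\varepsilon\in(0,1/2)$ there is $C$ such that*

$$P(D>C\lambda)\le C\ell^{1+\varepsilon}\lambda^{-\gamma}\qquad\text{for all }\lambda\ge\ell^{1/2+\varepsilon}.$$

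*Consequently, for $1\le s<\gamma$,*

$$(ED^s)^{1/s}\le C_s\ell^{1/2+\varepsilon},\qquad E\big[D^2\mathbf 1\{D>C\ell^{1/2+\varepsilon}\}\big]\le C\ell^{2-\gamma/2+\varepsilon}. \tag{3}$$

**Lemma 2** (Covariance estimation). *Under Assumptions 1 and 2, if $p\le T^V$, then $E\|\hat\Sigma-\Sigma\|\le CB^2T^{-c}$.*

**Theorem 1** (Gaussian approximation below the threshold). *Let Assumptions 1 and 2 hold, let $\sigma_{\min}>0$, and let $p\le T^V$ with $V<2a$. Then*

$$\Delta_T\le C\,\frac{B}{\sigma_{\min}}\,T^{-c}.$$

*The same bound holds for the expected distance over rectangles between the law of $W$ and $N(0,\hat\Sigma)$.*

To describe larger dimensions, define

$$R_a(y)=\sum_{i\ge1}\min(a,2^{-i}y)=\min_{h=0,1,\dots}(ha+2^{-h}y).$$

The function $R_a$ is increasing, concave and 1-Lipschitz, and it equals $y$ on $[0,2a]$. It satisfies

$$R_a(y)=R_a(y/2)+\min(a,y/2). \tag{4}$$

Its inverse is

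$$\Lambda_a(V)=\max_{h=0,1,\dots}2^h(V-ha).$$

Thus $\Lambda_a(V)$ equals $V$ on $[0,2a]$, $2(V-a)$ on $[2a,3a]$, $4(V-2a)$ on $[3a,4a]$, and so on.

**Theorem 2** (The worst-case maximum).

*(a) Let Assumptions 1 and 2 hold with $B/\sigma_{\min}$ bounded by a constant. Let $p\le T^V$ for any fixed $V>0$. If $y>\Lambda_a(V)$, then*

$$P\Big(\max_j|W_j|/\sigma_j\ge\sqrt{2y\log T}\Big)\le CT^{-c}.$$

*(b) Let $a>1$, $V>2a$, $0<y<\Lambda_a(V)$, $p=\lfloor T^V\rfloor$, and $w_T\to w\in(0,1)$. For all large $T$ there is a strictly stationary sequence $(\xi_t)_{t\in\mathbb Z}$ in $\{0,1\}^p$, with i.i.d. coordinate processes, such that*

$$\alpha(n)\le\rho(n)\le\min(n^{-a},T^{-a})\quad(n\ge1),\qquad |E\xi_{tj}-w_T|\le T^{-2}.$$

*For $X_t=\xi_t-E\xi_t$, we have $\sigma_j^2\to w(1-w)$ and*

$$P\Big(\max_jW_j/\sigma_j>\sqrt{2y\log T}\Big)\to1 .$$

*Choosing $y\in(V,\Lambda_a(V))$ gives $\Delta_T\to1$.*

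We make three comments.

(1) For $V\le2a$, independent Bernoulli data already attain the constant $\Lambda_a(V)=V$, by Cramér's moderate deviation theorem. The constant in (a) is therefore sharp for every $V$.

(2) The threshold corresponds to $p\approx\alpha(T)^{-2}$. In a Lindeberg expansion, the first-order term costs $\sqrt p$ times a mixing coefficient. The second-order term has $p^2$ entries, and the same estimate would cost $p$. We avoid this loss by controlling the realized quadratic variation pathwise.

(3) In part (b), the dependence is at most $T^{-a}$ even at lag one, and $\hat\Sigma$ is consistent by Lemma 2. Accurate covariance estimation therefore does not protect the bootstrap.

**Corollary 1** (Simultaneous coverage). *Suppose the residual vectors are strictly stationary, have continuous marginals, and satisfy Assumption 1. Let $p\le T^V$, and suppose the indicators in (2) have $\sigma_{\min}$ bounded below by a positive constant. Write $P_T=P(\min_jc_j>u)$.*

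1. *If $V<2a$, the bootstrap rule satisfies $|P_T-(1-\eta)|\le CT^{-c}$.*
2. *For every $V$, the worst-case rule with $y>\Lambda_a(V)$ satisfies $P_T\ge1-CT^{-c}$.*
3. *If $V>2a$, there are such residuals for which the bootstrap rule has $P_T\to0$. The same is true of the worst-case rule for each $0<y<\Lambda_a(V)$.*

### 4.2. Discussions on Assumptions

**Assumption 1.** This is the polynomial form of the summable strong mixing condition of Xu and Xie (2021), imposed on the whole vector. Dependence across nodes is unrestricted. In Corollary 1 the assumption concerns the residuals actually used. It is natural for fixed predictors, or for predictors fitted on independent data. We do not treat the error from fitting a predictor on the calibration window.

**Assumption 2.** The inequality $r>2a/(a-1)$ is the classical scalar CLT condition $\sum_n\alpha(n)^{1-2/r}<\infty$ at this mixing rate. Bounded data satisfy it for every $a>1$. Uniformly sub-exponential coordinates satisfy it with $B=O(\log 2p)$, so Theorem 1 applies to them too.

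## 5. Conclusion

Under strong mixing at rate $n^{-a}$ and Assumption 2, Gaussian calibration of $T^V$ non-degenerate means is valid for $V<2a$ and can fail completely for $V>2a$. Beyond the threshold, the worst-case critical value exceeds the Bonferroni value by the factor $\sqrt{\Lambda_a(V)/V}$. We have not settled Gaussian approximation at $V=2a$ or optimized the exponent $c$.

# Appendix

## 6. Additional Derivations

By scaling, take $B=1$. We may assume that $T$ is large. We use the following published results.

**(F1)** (Dehling and Philipp, 1982.) Let $U,U'$ be random vectors with Euclidean norms at most $s,s'$ and strong mixing coefficient at most $\delta$. In any dimension,

$$|E\langle U,U'\rangle-\langle EU,EU'\rangle|\le10\,\delta ss'.$$

**(F2)** (Rio, 2017, Chapter 1 and Theorem 6.2.) Assumptions 1 and 2 give $|\operatorname{Cov}(X_{sj},X_{tl})|\le C(1+|s-t|)^{-1-\nu}$ for some $\nu\in(0,1)$. In particular, $\sigma_j\le C$. If centered real variables $\zeta_t$ satisfy Assumption 1 and $E|\zeta_t|^r\le2^r$, then for all $d\ge1$ and $\lambda>0$,

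$$P\Big(\max_{i\le\ell}|\zeta_1+\dots+\zeta_i|>\lambda\Big)\le C_d\big\{(\ell/\lambda^2)^d+\ell\lambda^{-\gamma}\big\}.$$

**(F3)** (Smoothing and Nazarov's inequality; Chernozhukov et al., 2013, 2017.) Let $|f|_q$ be the supremum over $x$ of the sum of the absolute $q$-th partial derivatives of $f$. For $\omega\ge1$, let $\mathcal F_\omega$ be the class of $C^3$ functions $f:\mathbb R^p\to[0,1]$ with $|f|_q\le C(\omega\log2p)^q$ for $q=1,2,3$. For any random vector $Z$,

$$\sup_x|P(Z\le x)-P(G\le x)|\le\sup_{f\in\mathcal F_\omega}|Ef(Z)-Ef(G)|+\frac{C\sqrt{\log2p}}{\omega\sigma_{\min}} .$$

For centered Gaussian $G'$, also $|Ef(G')-Ef(G)|\le|f|_2\|\operatorname{Cov}(G')-\Sigma\|$.

**(F4)** (Bradley, 2005.) We have $\alpha(n)\le\rho(n)$, and $\rho(n)$ is at most twice the square root of the uniform mixing coefficient. For a vector of independent processes, $\rho(n)$ is the largest of the coordinate coefficients.

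### 6.1. Proof of Main Lemmas

The next lemma bounds the number of coordinates that behave unusually both before and after some time.

**Lemma 3.** *Let $\Theta$ be a random subset of $\{1,\dots,N\}$ with $P(j\in\Theta)\le\pi$ for all $j$. For $v=1,\dots,K$, let $\Theta_v^-,\Theta_v^+$ be random subsets of $\Theta$. Suppose the sets $\Theta_v^-$ are pairwise disjoint, and the mixing coefficient between $(\Theta_1^-,\dots,\Theta_v^-)$ and $\Theta_v^+$ is at most $\delta$. Then, for $s>0$,*

$$E\Big[\big|\textstyle\bigcup_v(\Theta_v^-\cap\Theta_v^+)\big|\,\mathbf 1\{|\Theta|\le s\}\Big]\le s(10K\delta+\pi).$$

*Proof.* Let $U_v$ be the indicator vector of $\Theta_v^-$, multiplied by $\mathbf 1\{|\Theta_1^-\cup\dots\cup\Theta_v^-|\le s\}$. Let $U'_v$ be the indicator vector of $\Theta_v^+$, multiplied by $\mathbf 1\{|\Theta_v^+|\le s\}$. The variable inside the expectation is at most $\sum_v\langle U_v,U_v'\rangle$.

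Both vectors have Euclidean norm at most $\sqrt s$. By (F1),

$$E\langle U_v,U_v'\rangle\le10\delta s+\pi\,E\textstyle\sum_jU_{vj}.$$

Disjointness gives $\sum_{v,j}U_{vj}\le s$. Summing over $v$ proves the lemma. ∎

**Proof of Lemma 1.** We may assume $\lambda\ge4$. Write $D_j(J)=\max_{I\subset J}|\sum_{t\in I}Z_{tj}|$ and $D_j=D_j(\{1,\dots,\ell\})$. The quantity $D_j(J)$ is increasing in $J$ and subadditive over adjacent intervals. Fact (F2) with $d=\gamma/\varepsilon$ gives

$$\pi:=\max_jP(D_j>\lambda)\le C\ell\lambda^{-\gamma}.$$

Divide time into $K=\lceil\ell/n\rceil$ cells of length $n=\min(\ell,\lfloor\lambda/2\rfloor)$, the last possibly shorter. Let $\Omega_0$ be the event that $\sum_t\|Z_t\|\le\lambda$ within every cell. Each of these sums has mean at most $\lambda/2$. Applying (F2) to $\|Z_t\|-E\|Z_t\|$ gives

$$P(\Omega_0^c)\le CK(\lambda^{-d}+n\lambda^{-\gamma})\le C\ell\lambda^{-\gamma}.$$

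If $n=\ell$, then $D\le\lambda$ on $\Omega_0$ and we are done. Otherwise $K\alpha(n)\le C\ell\lambda^{-1-a}\le C\ell\lambda^{-\gamma}$.

Set $\lambda_0=\lambda$, $\lambda_{i+1}=2\lambda_i+2\lambda$, and $\Theta_i=\{j:D_j>\lambda_i\}$. For fixed $i$, define two families of subsets of $\Theta_i$:

- $j\in\Theta_v^-$ if $v$ is the first index with $D_j(\text{cells }1,\dots,v)>\lambda_i$;
- $j\in\Theta_v^+$ if $D_j(\text{cells }v+2,\dots,K)>\lambda_i$.

On $\Omega_0$, every $j\in\Theta_v^-$ satisfies

$$D_j\le\lambda_i+2\lambda+D_j(\text{cells }v+2,\dots,K).$$

Hence $\Theta_{i+1}\subset\bigcup_v(\Theta_v^-\cap\Theta_v^+)$ on $\Omega_0$.

Take $h=\lceil V/\varepsilon\rceil$ and $s_i=N(2N)^{-i/h}$. Lemma 3 and Markov's inequality give

$$P\big(\Omega_0,\ |\Theta_i|\le s_i,\ |\Theta_{i+1}|>s_{i+1}\big)\le(2N)^{1/h}\big(10K\alpha(n)+\pi\big)\le C\ell^{1+\varepsilon}\lambda^{-\gamma}.$$

Here $|\Theta_0|\le s_0$, $s_h=1/2$, and $\lambda_h\le3\cdot2^h\lambda$. Summing over $i<h$ proves the tail bound. Integrating it gives (3). ∎

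**Proof of Lemma 2.** Let $K\le T/\ell$ be the number of blocks, and put $\tilde\Sigma=T^{-1}\sum_iS_iS_i^\top$.

*Bias.* At most $\min(T,Kn)$ pairs at distance $n$ lie in different blocks. By (F2),

$$\|E\tilde\Sigma-\Sigma\|\le C\sum_{n\ge1}\min(1,n/\ell)\,n^{-1-\nu}\le C\ell^{-\nu}.$$

*Fluctuation.* Fix $s\in(2,\gamma)$. By (3), the matrices $S_iS_i^\top/\ell$ satisfy $E\|S_iS_i^\top/\ell\|^{s/2}\le CT^{s\varepsilon}$. Replace each by zero when its norm exceeds $K^{1/4}$. This changes their average by at most $CT^{s\varepsilon}K^{-(s-2)/8}$ in expected norm.

The truncated matrices satisfy Assumption 1 and have $p^2\le K^C$ entries. Lemma 1 bounds the expected norm of their centered average by $CK^{-1/4+\varepsilon}$. For small $\varepsilon$, therefore, $E\|\tilde\Sigma-E\tilde\Sigma\|\le CT^{-c}$.

*Centering.* By Cauchy–Schwarz and (3), applied to each $S_i$ and to $T\bar X$,

$$E\|\hat\Sigma-\tilde\Sigma\|\le CT^{2\varepsilon}\big(\sqrt{\ell/T}+\ell/T\big).$$

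This is also at most $CT^{-c}$ for small $\varepsilon$. ∎

Both upper bounds use the following reduction to bounded, nearly independent blocks.

**Lemma 4.** *Let Assumptions 1 and 2 hold, and let $p\le T^V$. For every sufficiently small fixed $\kappa>0$, put $m=\lceil T^\kappa\rceil$ and $\omega=m^{1/100}$. There are centered vectors $Y_1,\dots,Y_{m^2}$ with the following properties.*

1. $\|Y_i\|\le\tau:=C\omega/m$.
2. *The mixing coefficient between $(Y_l)_{l\le i}$ and $(Y_l)_{l>i}$ is at most $\delta:=CT^{-a}m^{8a}$, and $\delta\le m^{-4}$.*
3. $E\|W-\sum_iY_i\|^2\le C\omega^2m^{-4}$.
4. $\|\Sigma-\sum_i\operatorname{Cov}(Y_i)\|\le C/m$.

*Proof.* Divide time into $m^2$ consecutive intervals whose lengths differ by at most one. Call the last $g=\lfloor Tm^{-8}\rfloor$ points of each interval its gap, and the rest its block. For small $\kappa$, gaps and blocks have length at least $\sqrt T$. Blocks have length at most $T/m^2$.

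Let $Y_i^0$ be $T^{-1/2}$ times the sum over block $i$. Let $Y_i$ be the centered version of $Y_i^0\mathbf 1\{\|Y_i^0\|\le C_0\omega/m\}$, where $C_0$ is the constant in (3) for $\varepsilon=\kappa/100$. Properties 1 and 2 follow for small $\kappa$.

By (3), for small $\kappa$,

$$E\|Y_i^0-Y_i\|^2\le CT^{-(\gamma-2)/8}\le Cm^{-8}.$$

Also by (3), the norm of each normalized gap sum is at most $C\omega m^{-4}$ in $L^2$. Minkowski's inequality gives property 3.

Property 3 and $\sigma_j\le C$ give $\|\Sigma-\operatorname{Cov}(\sum_iY_i)\|\le C\omega m^{-2}$. Covariances between distinct $Y_i$ contribute at most $Cm^4\delta\tau^2\le C/m$. This proves property 4. ∎

### 6.2. Proof of Theorem 1

Replacing $X_t$ by $(X_t,-X_t)$ and slightly increasing $V$ reduces rectangles to orthants. Apply Lemma 4. Since $V<2a$, we can choose $\kappa$ so small that

$$\delta\sqrt p\le m^{-2}. \tag{5}$$

Fix $f\in\mathcal F_\omega$. Then $|f|_q\le C\omega^4$ for $q\le3$.

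Arrange the $Y_i$ into $m$ consecutive groups of size $m$. For group $v$, let $P_i$ be the partial sum within the group up to index $i$, and let $P^{(v)}$ be its total. Put

$$\Gamma_v=\sum_{i\in v}\operatorname{Cov}(Y_i),\qquad Q_v=\sum_{i\in v}Y_iY_i^\top-\Gamma_v .$$

Within a group, the mixing coefficient at any lag $n\le m$ is at most $\delta\le n^{-2}$. The variables are bounded, and $p^2\le m^{2V/\kappa}$. We can therefore apply Lemma 1, with parameters $a=2$, $r=5$, $\varepsilon=1/100$, to both $Y_i$ and $Y_iY_i^\top-\operatorname{Cov}(Y_i)$. It gives

$$E\max_{i\in v}\|P_i\|\le C\omega^2m^{-1/2},\qquad E\|Q_v\|\le C\omega^3m^{-3/2}. \tag{6}$$

Take independent $G_v\sim N(0,\Gamma_v)$, independent of the data, and put

$$H_v=\sum_{v'<v}P^{(v')}+\sum_{v'>v}G_{v'} .$$

Expand $f$ one block at a time within group $v$, with $P_{i-1}=0$ at its first index. In each second-order term, replace $\nabla^2f(H_v+P_{i-1})$ by $\nabla^2f(H_v)$. This gives

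$$f(H_v+P^{(v)})-f(H_v)=\sum_{i\in v}\langle\nabla f(H_v+P_{i-1}),Y_i\rangle+\tfrac12\langle\nabla^2f(H_v),\Gamma_v+Q_v\rangle+\mathrm{Rem},$$

where

$$|\mathrm{Rem}|\le|f|_3\,m\tau^2\big(\max_{i\in v}\|P_i\|+\tau\big).$$

By (6), the remainder and the $Q_v$ term together have expected absolute value at most $C\omega^8m^{-3/2}$.

Consider a first-order term. After integrating out the Gaussian vectors, the gradient is a function of $(Y_l)_{l<i}$ with Euclidean norm at most $|f|_1$. The vector $Y_i$ is centered and has Euclidean norm at most $\tau\sqrt p$. By (F1) and (5), the first-order terms of one group have total expectation at most

$$10\,m\,\delta\,|f|_1\tau\sqrt p\le C\omega^5m^{-2}$$

in absolute value.

On the Gaussian side, $\|\Gamma_v\|\le m\tau^2$, so $E\|G_v\|^3\le C(m\tau^2\log2p)^{3/2}$. Taylor's formula gives

$$Ef(H_v+G_v)-Ef(H_v)=\tfrac12E\langle\nabla^2f(H_v),\Gamma_v\rangle+O(\omega^8m^{-3/2}).$$

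The $\Gamma_v$ terms cancel. Telescoping over the $m$ groups yields

$$\Big|Ef\Big(\sum_iY_i\Big)-Ef\Big(\sum_vG_v\Big)\Big|\le C\omega^8m^{-1/2}.$$

Properties 3 and 4 of Lemma 4, with the Gaussian comparison in (F3), now give $|Ef(W)-Ef(G)|\le Cm^{-2/5}$. By (F3),

$$\Delta_T\le Cm^{-2/5}+\frac{C\sqrt{\log T}}{\omega\sigma_{\min}}\le\frac{CT^{-c}}{\sigma_{\min}} .$$

For the bootstrap, (F3) bounds the distance between $N(0,\hat\Sigma)$ and $N(0,\Sigma)$, for any $\omega'\ge1$, by

$$C(\omega'\log T)^2\|\hat\Sigma-\Sigma\|+\frac{C\sqrt{\log T}}{\omega'\sigma_{\min}} . \tag{7}$$

Take expectations, apply Lemma 2, and let $\omega'$ be a small power of $T$. ∎

### 6.3. Proof of Theorem 2(a)

By symmetry it suffices to bound the upper tail. Choose $y'\in(\Lambda_a(V),y)$. Then choose $h$ such that

$$\sum_{i=1}^h\min(a,2^{-i}y')>V .$$

Apply Lemma 4 with $\kappa$ to be fixed below, and divide coordinate $j$ by $\sigma_j$. Then $|Y_{ij}|\le C\tau$ and $\sum_i\operatorname{Var}(Y_{ij})=1+O(1/m)$.

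Let $\theta=\sqrt{2y\log T}$, so that $\theta\tau\to0$. For an interval $J$ of block indices, define

$$M_j(J)=\max_{I\subset J}\sum_{i\in I}\big(\theta Y_{ij}-\log Ee^{\theta Y_{ij}}\big),$$

where the empty interval is allowed. This quantity is increasing in $J$ and subadditive over adjacent intervals. It is at most $1$ on a single block. Write $M_j$ for its value on the whole range.

*One coordinate.* Let $\mu_i=E[e^{\theta Y_{ij}}\mid Y_1,\dots,Y_{i-1}]$. By (F1), $E|\mu_i-E\mu_i|\le C\delta$. So $\sum_i|\mu_i-E\mu_i|\le1$ outside an event of probability $Cm^2\delta$.

Since $E\mu_i\ge1$, outside that event $\prod_{i\in I}\mu_i\le e\prod_{i\in I}E\mu_i$ for all $I$. From each starting index, the products of $e^{\theta Y_{ij}}/\mu_i$ form a nonnegative martingale with mean one. Its maximal inequality and a union bound over starting indices give

$$P(M_j>z)\le Cm^2(e^{-z}+\delta). \tag{8}$$

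*All coordinates.* Put $z_i=2^{i-h}y'\log T+2^i-1$, so that $z_{i+1}=2z_i+1$. Let $\Theta_i=\{j:M_j>z_i\}$. For fixed $i$, define:

- $j\in\Theta_v^-$ if $v$ is the first index with $M_j(\{1,\dots,v\})>z_i$;
- $j\in\Theta_v^+$ if $M_j(\{v+1,\dots,m^2\})>z_i$.

Subadditivity gives $\Theta_{i+1}\subset\bigcup_v(\Theta_v^-\cap\Theta_v^+)$.

Set $s_0=p$ and $s_{i+1}=s_im^3(e^{-z_i}+\delta)$. By Lemma 3, (8) and Markov's inequality,

$$P\big(|\Theta_i|\le s_i,\ |\Theta_{i+1}|>s_{i+1}\big)\le C/m .$$

For small $\kappa$,

$$s_h\le C\,m^{h(8a+3)}\,T^{\,V-\sum_{i=1}^h\min(a,\,2^{-i}y')}<1 .$$

Thus, outside an event of probability $C/m$, every $M_j$ is at most $y'\log T+2^h$.

Finally, $\theta\tau\to0$ implies $\sum_i\log Ee^{\theta Y_{ij}}=(1+o(1))\,y\log T$ uniformly in $j$. On the same event,

$$\sum_iY_{ij}\le\theta\,\frac{y+y'+o(1)}{2y}\qquad\text{for all }j .$$

Since $y'<y$, property 3 of Lemma 4 completes the proof. ∎

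### 6.4. Proof of Theorem 2(b)

We build one binary process and take $p$ independent copies. The process consists of independent letters interrupted by rare episodes. The frequencies of the episodes are chosen so that an unusual past reveals very little about the future.

We may assume $y>V$. Choose the parameters in the following order:

- $y_1\in(y,\Lambda_a(V))$;
- $a'>a$ with $2a'<y_1$ and $R_{a'}(y_1)<V$;
- $\zeta\in(0,1)$ with $(1-\zeta)y_1>y$.

Write $R=R_{a'}$ and $\psi(x)=x-R(x)$. The function $\psi$ is nondecreasing and 1-Lipschitz, and it vanishes on $[0,2a']$. Below, $\lesssim$ hides a factor $C(\log T)^C$.

**Step 1: A statistic of words.** Let $L=\lfloor(1-\zeta)T\rfloor$, and let $P_0$ be the law of $L$ independent Bernoulli$(w_T)$ letters $b_t$. Put

$$\sigma^2=w_T(1-w_T),\qquad \theta=\sqrt{2y_1\log T/(\sigma^2L)} .$$

For an interval $J\subset\{1,\dots,L\}$, define

$$M(J)=\max_{I\subset J}\sum_{t\in I}\Big\{\theta(b_t-w_T)-\log E_0e^{\theta(b_t-w_T)}\Big\},\qquad x(J)=\min\Big(y_1,\frac{M(J)}{\log T}\Big).$$

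The empty interval is again allowed, so $x(J)$ is nonnegative, increasing and subadditive. Uniformly in $J$ and $z\in[0,y_1]$,

$$P_0(x(J)\ge z)\lesssim T^{-z}. \tag{9}$$

To see this, place a grid of spacing $\lfloor L/\log^3T\rfloor$ in $J$. By Hoeffding's maximal inequality, outside an event of probability $Ce^{-c\log^2T}$, all partial sums of the summands in $M$ within a grid cell have absolute value at most $1$. Moving the start of $I$ back to the grid then loses at most $1$. From each grid point, the exponentiated sum is a martingale with mean one. Its maximal inequality and a union bound give (9).

**Step 2: The weight of an episode.** With $x=x(\{1,\dots,L\})$, define

$$\varphi=T^{\psi(x)}\mathbf 1\{x\ge2a'\},\qquad q=E_0\varphi .$$

Split the range of $x$ into intervals of length $1/\log T$. Then (9) gives

$$q\lesssim\max_{z\ge2a'}T^{-R(z)}=T^{-2a'}. \tag{10}$$

For $1\le s<L$, put

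$$h_s^-=1+E_0[\varphi\mid b_1,\dots,b_s],\qquad h_s^+=1+E_0[\varphi\mid b_{s+1},\dots,b_L],$$

and $\chi_s^2=E_0[\varphi^2/(h_s^-h_s^+)]$.

Let $x_1=x(\{1,\dots,s\})$ and $x_2=x(\{s+1,\dots,L\})$. These are independent, and $\max(x_1,x_2)\le x\le x_1+x_2$. If $x_1\ge2a'$, then $\varphi\ge T^{\psi(x_1)}$ for every continuation of the word. Otherwise $\psi(x_1)=0$. In both cases $h_s^-\ge T^{\psi(x_1)}$. Likewise $h_s^+\ge T^{\psi(x_2)}$.

Splitting both ranges and using (9), we get

$$\chi_s^2\lesssim\sup_{z_1+z_2\ge2a'}T^{\,2\psi(z_1+z_2)-\psi(z_1)-\psi(z_2)-z_1-z_2}.$$

The exponent equals $R(z_1)+R(z_2)-2R(z_1+z_2)$. By concavity and (4), it is at most $-2a'$. Therefore

$$\max_s\chi_s\lesssim T^{-a'}. \tag{11}$$

**Step 3: The process and its mixing rate.** Concatenate i.i.d. pieces of two kinds:

- with probability $1-q/L$, a single Bernoulli$(w_T)$ letter;
- with probability $q/L$, an episode, which is a word of length $L$ with law $(\varphi/q)P_0$.

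Take the stationary version of this renewal sequence. The mean piece length $\bar\ell$ lies in $[1,1+q]$. A given time belongs to an episode with probability at most $q$. By (10), $|E\xi_{tj}-w_T|\le q\le T^{-2}$.

Let $\nu^-$ and $\nu^+$ be the laws of the past (times $\le0$) and the future (times $\ge1$), given that a piece ends at time $0$. Let $\nu_s^-$ be the law of a $\nu^-$ sequence followed by $s$ independent single letters. Let $\nu_s^+$ be the law of $L-s$ independent single letters followed by a $\nu^+$ sequence.

Time $0$ either ends a piece or is the $s$-th letter of an episode for some $s<L$. The joint law of past and future is therefore

$$\frac1{\bar\ell}\Big[\nu^-\otimes\nu^++\frac1L\sum_{s=1}^{L-1}\varphi\cdot(\nu_s^-\otimes\nu_s^+)\Big], \tag{12}$$

where $\varphi$ is evaluated on the $L$ letters straddling the origin.

Any $L$ successive pieces are all single letters with probability at least $1-q$. Hence $\nu^\pm\ge(1-q)\nu_s^\pm$. The two marginals $P^\pm$ of (12) thus satisfy

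$$P^\pm\ge\frac1{2L}\sum_sh_s^\pm\,\nu_s^\pm . \tag{13}$$

Let $f$ and $g$ be functions of the past and of the future, each with mean zero and variance one. By Cauchy–Schwarz,

$$\Big|\int\varphi fg\,d(\nu_s^-\otimes\nu_s^+)\Big|\le\chi_s\Big(\int f^2h_s^-\,d\nu_s^-\Big)^{1/2}\Big(\int g^2h_s^+\,d\nu_s^+\Big)^{1/2}.$$

Average over $s$, apply Cauchy–Schwarz again, and use (13). The second part of (12) then contributes at most $2\max_s\chi_s$ to $|Efg|$.

Since $Ef=0$, we have $\nu^-(f)/\bar\ell=-E[f\mathbf 1\{\text{no piece ends at }0\}]$. Thus $|\nu^-(f)|\le\bar\ell\sqrt q$, and similarly $|\nu^+(g)|\le\bar\ell\sqrt q$. The first part of (12) contributes at most $2q$.

Fix $a''\in(a,a')$. By (10) and (11), for large $T$,

$$\rho(n)\le\rho(1)\le T^{-a''}\qquad\text{for all }n\ge1 .$$

For long lags, note that the unread part of the current piece is a Markov chain. From any state, it is empty $L$ steps later with probability at least $1-q$. The uniform mixing coefficient at lags $n>iL$ is therefore at most $q^i$. By (F4), for $iL<n\le(i+1)L$ and $i\ge1$,

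$$\rho(n)\le2q^{i/2}\le2T^{-a''i}\le n^{-a}.$$

So $\rho(n)\le\min(n^{-a},T^{-a})$ for all $n$. By (F4), the same holds for $p$ independent copies. The bound $\rho(n)\le T^{-a}$ also gives $\sigma_j^2=w(1-w)+o(1)$.

**Step 4: A large coordinate exists.** Let $H$ be the set of words with

$$\sum_t(b_t-w_T)\ge\theta\sigma^2L=\sigma\sqrt{2y_1L\log T}.$$

Cramér's moderate deviation theorem gives $P_0(H)=T^{-y_1+o(1)}$. On $H$, we have $M(\{1,\dots,L\})\ge y_1\log T-o(1)$, so $\varphi\ge T^{\psi(y_1)}/2$. Hence

$$E_0[\varphi\mathbf 1_H]\ge T^{-R(y_1)+o(1)}.$$

Consider the event that a piece ends at time $0$, that $\{1,\dots,T\}$ consists of one episode from $H$ and $T-L$ single letters, and that these single letters sum to at least $(T-L)w_T-1$. The episode has at least $\zeta T$ possible positions, giving disjoint events. The condition on the single letters has probability at least $1/2$. The event therefore has probability at least

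$$\frac{\zeta T}{2\bar\ell L}\,(1-q/L)^T\,E_0[\varphi\mathbf 1_H]\ge T^{-R(y_1)+o(1)}.$$

Since $R(y_1)<V$, it occurs in some coordinate with probability tending to one. In that coordinate,

$$W_j/\sigma_j\ge(1-o(1))\sqrt{2(1-\zeta)y_1\log T}>\sqrt{2y\log T}.$$

In contrast, $P(\max_jG_j/\sigma_j>\sqrt{2y\log T})\le T^{V-y}\to0$. Hence $\Delta_T\to1$. ∎

### 6.5. Proof of Corollary 1

The indicators in (2) satisfy Assumptions 1 and 2. We first check that replacing them by the observable $Z_{tj}$ does not affect Lemma 2.

At node $j$, the sets $\{t:Z_{tj}=1\}$ and $\{t:F_j(\epsilon_{tj})\le u\}$ are nested. They differ in $d_j\le1+\sqrt T\|W\|$ points. Each entry of (1) is an inner product of two vectors of centered block sums, divided by $\sqrt T$. The replacement changes the vector of node $j$ by a vector whose squared Euclidean norm is at most

$$8\ell d_j/T\le CT^{-1/6}(1+\|W\|).$$

By (3), Lemma 2 and Cauchy–Schwarz, the estimator in Algorithm 1 also satisfies $E\|\hat\Sigma-\Sigma\|\le CT^{-c}$, for every fixed $V$.

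*Part 1.* By (7) and Markov's inequality, outside an event of probability $CT^{-c}$, the common margin lies between the $1-\eta\pm CT^{-c}$ quantiles of $\max_jG_j$. This maximum has a continuous distribution function. Theorem 1 and (2) give the claim.

*Part 2.* Outside an event of probability $CT^{-c}$, we have $\max_j|\hat\Sigma_{jj}/\sigma_j^2-1|\le CT^{-c}$. Apply Theorem 2(a) with a constant between $\Lambda_a(V)$ and $y$, and use (2).

*Part 3.* Take the process of Theorem 2(b) with $w_T=u-T^{-2}$ and a constant $y_2<\Lambda_a(V)$. Choose $y_2>V$ for the bootstrap rule, and $y_2>y$ for the worst-case rule. Then $w'=E\xi_{tj}$ lies in $[u-2T^{-2},u]$.

Using independent auxiliary randomness, draw $\epsilon_{tj}$ uniformly from $[0,w']$ if $\xi_{tj}=1$, and from $(w',1]$ otherwise. These residuals are stationary with uniform marginals. By (F4), they inherit the bound on $\rho(n)$. In particular, their indicators have $\sigma_j^2\to u(1-u)$.

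Since $\mathbf 1\{\epsilon_{tj}\le u\}\ge\xi_{tj}$, with probability tending to one,

$$\max_jW_j\ge(1-o(1))\sqrt{2y_2\,u(1-u)\log T}.$$

The bootstrap margin is at most

$$\Big(2\max_j\hat\Sigma_{jj}\log(p/\eta)\Big)^{1/2}=(1+o_P(1))\sqrt{2V\,u(1-u)\log T}.$$

The worst-case margins are uniformly $(1+o_P(1))\sqrt{2y\,u(1-u)\log T}$. In either case, some $W_j$ exceeds its margin with probability tending to one. By (2), $P_T\to0$. ∎
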